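\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Exponential inequalities for sampling designs\\ without martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short elementary proof of the exponential inequality of Chauvet and Gerber for the Horvitz-Thompson estimator under the conditional Sen-Yates-Grundy conditions. The proof shifts the data to make them non-negative, expands one product and applies Markov's inequality. It gives the same constant, with no representation of the design and no use of the Azuma-Hoeffding inequality or of Hoeffding's lemma. It also covers every negatively associated design of fixed size. As complements, we check the assumption for the procedures of Chao, Till\'e and Midzuno by a single argument, we multiply the exponent for Brewer's method by four, and we show that Brewer's method need not be negatively associated.
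\end{abstract}

\section{Introduction}

This note concerns the probability that a Horvitz-Thompson estimator exceeds the population total by a given amount. The main theorem of \citet[Theorem 2]{cg} is a sub-Gaussian bound for this probability, with a variance factor governed by the sample size $n$ and not by the population size $N$. It holds for fixed-size designs in which any two units remain negatively correlated given that some other units are selected. Our purpose is to prove this theorem more simply.

The existing proof rebuilds the design as a sequence of $n$ draws, bounds the increments of the associated martingale and applies the Azuma-Hoeffding inequality. The same martingale was used by \citet{pp} for Lipschitz statistics under the stochastic covering property. Their method was extended by \citet{ap}, and \citet{hs} reached bounds of the same type through modified log-Sobolev inequalities.

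For a linear statistic none of this is needed. Since the sample size is fixed, adding a constant to all the weighted values leaves the estimation error unchanged, so we may take these values to be non-negative. We then replace $e^x$ by $1+x$ for each of the $n$ sampled units. The resulting product expands into inclusion probabilities with non-negative coefficients, and the assumption bounds each term. Bounding such an expansion term by term is the classical idea of \citet{ps}. Our contribution is the observation that, combined with the shift, it gives the whole theorem with its exact constant.

Section \ref{sec:prel} fixes the notation and the assumptions. Section \ref{sec:main} states the theorem, compares the proof with earlier ones and applies it to three sampling procedures. Section \ref{sec:brewer} deals with Brewer's method, and Section \ref{sec:conc} concludes. Proofs are deferred to the appendix. The complete proof of the main theorem is Appendix \ref{app:main}; it does not depend on the complements in Sections \ref{sec:appl} and \ref{sec:brewer}.

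\section{Preliminaries}\label{sec:prel}

\subsection{Set-up and notation}

Let $S$ be a random subset of $U=\{1,\dots,N\}$, whose law is the sampling design. We write $I_k$ for the indicator of $\{k\in S\}$ and $\pi_k=Pr(k\in S)$, which we assume to be positive. When $Pr(A\subset S)>0$, we put
\[
\pi_{k|A}=Pr(k\in S\mid A\subset S),\qquad \pi_{kl|A}=Pr(k,l\in S\mid A\subset S).
\]
The design has fixed size $n$ if $|S|=n$ almost surely, in which case $\sum_{k\in U}\pi_k=n$.

Let $y_1,\dots,y_N$ be real numbers, not all zero, and let $\check y_k=y_k/\pi_k$. The total and its Horvitz-Thompson estimator are
\[
t_y=\sum_{k\in U}y_k,\qquad \hat t_{y\pi}=\sum_{k\in S}\check y_k .
\]

A design is negatively associated (NA) if any two non-decreasing functions of disjoint sets of indicators have non-positive covariance. It is conditionally negatively associated (CNA) if this remains true given the values of any set of indicators.

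\subsection{Assumptions}

The assumptions are those of \citet{cg}, who call the first one the conditional Sen-Yates-Grundy conditions.
\begin{itemize}
\item[$(H_1)$] The design has fixed size $n$, and $\pi_{kl|A}\le\pi_{k|A}\,\pi_{l|A}$ whenever $k\ne l$, $A\subset U\setminus\{k,l\}$, $|A|\le n-2$ and $Pr(A\subset S)>0$.
\item[$(H_2)$] $|y_k|\le M$ for all $k\in U$.
\item[$(H_3)$] $\pi_k\ge cn/N$ for all $k\in U$, where $c>0$.
\end{itemize}

\subsection{A preliminary result}

The correlation inequalities in $(H_1)$ are used only through the following consequence of the chain rule.

\begin{lemma}\label{lem}
Under $(H_1)$,
\begin{equation}\label{prod}
Pr(A\subset S)\le\prod_{k\in A}\pi_k\qquad\text{for all }A\subset U.
\end{equation}
\end{lemma}

Every NA design also satisfies \eqref{prod}: apply the definition to $I_k$ and $\prod_{l\in A\setminus\{k\}}I_l$, and use induction on $|A|$.

\section{Negatively dependent sampling designs}\label{sec:main}

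\begin{theo}[Chauvet and Gerber]\label{main}
Under $(H_1)$, for every $\epsilon\ge0$,
\begin{equation}\label{bound1}
Pr(\hat t_{y\pi}-t_y\ge N\epsilon)\le\exp\left(-\frac{N^2\epsilon^2}{8n\{\sup|\check y_k|\}^2}\right).
\end{equation}
Under $(H_1)$--$(H_3)$, for every $\epsilon\ge0$,
\begin{equation}\label{bound2}
Pr(\hat t_{y\pi}-t_y\ge N\epsilon)\le\exp\left(-\frac{nc^2\epsilon^2}{8M^2}\right).
\end{equation}
\end{theo}

Our proof applies to any design of fixed size $n$ that satisfies \eqref{prod}. In particular both bounds hold for all fixed-size NA designs, with no conditional assumption. The lower tail is obtained by changing $y$ into $-y$.

\subsection{Comparison with \citet{cg}}\label{sec:cg}

The original proof has four steps.
\begin{enumerate}
\item Every fixed-size design is realized by a draw by draw algorithm built from its conditional inclusion probabilities.
\item This algorithm is written as a splitting method, which identifies a vector-valued martingale.
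\item The increments of this martingale are shown to have $\ell^1$ norm at most $2$.
\item The Azuma-Hoeffding inequality is applied. It rests in turn on Hoeffding's lemma, $n$ successive conditionings and Markov's inequality.
\end{enumerate}
Of all this we keep only Markov's inequality. The rest is replaced by Lemma \ref{lem} and the single display \eqref{chain}.

It matters that the proof starts from $(H_1)$ itself. This assumption is described by \citet{cg} as equivalent to CNA, but it involves no conditioning on units being \emph{excluded}, and it does not even imply NA. Take $N=5$, $n=2$ and
\[
Pr(S=\{1,2\})=Pr(S=\{3,4\})=\tfrac1{14},\qquad Pr(S=\{k,5\})=\tfrac3{14}\quad(k\le4).
\]
Then $\pi_k=2/7$ for $k\le4$ and $\pi_5=6/7$. Assumption $(H_1)$ holds, because $1/14\le4/49$ and $3/14\le12/49$. Yet $Cov\{\max(I_1,I_5),I_2\}=1/49>0$. The stochastic covering property fails too, since $I_1=I_2$ given $I_5=0$. Results that assume one of these properties therefore do not cover Theorem \ref{main}.

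\subsection{Comparison with \citet{ps}}

\citet{ps} showed that \eqref{prod} can replace independence in upper-tail Chernoff bounds; see also \citet{ik} and \citet[Section 4.1]{pp}. In sampling, \citet{cohen} obtained Chernoff bounds for estimated subset sums under a family of designs that includes those of Chao and Till\'e.

The usual Hoeffding-type statement of this principle differs from \eqref{bound1} in two ways, and the fixed sample size removes both differences. First, negative coefficients normally require the analogue of \eqref{prod} for excluded units. The shift makes this unnecessary. Second, the usual statement pays a quadratic term for each of the $N$ units. We pay it before taking expectations, and hence only for the $n$ sampled units.

Neither device is new in itself. Shift invariance underlies the Sen-Yates-Grundy variance formula, and \citet{fh} use it to pass from a subset to its complement under pivotal sampling. The Poisson form of Chernoff's bound \citep[equation (1.3)]{pp} is likewise free of $N$. We are not aware of an earlier derivation of Theorem \ref{main} along these lines.

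\subsection{Applications of Theorem \ref{main}}\label{sec:appl}

By an \emph{elimination procedure} we mean a random sequence $U=V_0\supset V_1\supset\dots\supset V_T$ in which exactly one unit is removed at each step. Given the past, step $t$ removes $k\in V_{t-1}$ with a non-random probability $r_{k,t}$. The three designs to which \citet{cg} apply their theorem arise in this way. Below, probabilities proportional to size are capped at $1$ in the usual manner.
\begin{itemize}
\item In the procedure of \citet{tille}, $S=V_{N-n}$ and
\[
r_{k,t}=1-\frac{\pi_k(N-t)}{\pi_k(N-t+1)},
\]
where the $\pi_k(i)$ are the probabilities proportional to size for a sample of $i$ units from $U$.
\item In the procedure of \citet{chao}, let $V_t$ consist of the reservoir after unit $n+t$ has been examined, together with the units not yet examined. Then $S=V_{N-n}$ and
\[
r_{k,t}=1-\frac{q_k(n+t)}{q_k(n+t-1)},
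\]
where the $q_k(i)$, $k\le i$, are the probabilities proportional to size for a sample of $n$ units from $\{1,\dots,i\}$, and $q_k(i)=1$ for $k>i$.
\item In the generalized Midzuno method \citep{dt}, $S=U\setminus V_n$, where $(V_t)$ is Till\'e's procedure for the inclusion probabilities $1-\pi_k$. Any units with $\pi_k=1$ are removed first.
\end{itemize}

\begin{theo}\label{elim}
Let $S$ be $V_T$ or $U\setminus V_T$ for an elimination procedure. Given the values of any set of indicators, any two distinct indicators have non-positive covariance. In particular, $(H_1)$ and the conclusions of Theorem \ref{main} hold for the three designs above.
\end{theo}

The last sentence is Theorem 3 and Corollary 1 of \citet{cg}, where the designs are treated one at a time. Their argument for the Midzuno method uses the implication from $(H_1)$ to CNA discussed in Section \ref{sec:cg}, which our proof avoids. We use standard closure properties of stable polynomials \citep{cosw,bbl}, reproved in the appendix. Such polynomials were applied to other sampling designs by \citet{bj}.

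\section{Brewer's method}\label{sec:brewer}

Let $\pi_k\in(0,1)$ sum to the integer $n$. (Units with $\pi_k=1$ are selected beforehand and do not contribute to the error.) The method of \citet{brewer} draws a first unit $j$ with probability
\[
\alpha_j\propto\frac{\pi_j(n-\pi_j)}{1-\pi_j}.
\]
It then selects $n-1$ units from $U\setminus\{j\}$ by the same method, with $\pi_k$ replaced by $(n-1)\pi_k/(n-\pi_j)$. Brewer showed that the resulting design has inclusion probabilities $\pi_k$.

\citet{cg} prove \eqref{bound1} and \eqref{bound2} for this design, and leave open whether it is NA. The answer is negative, and even \eqref{prod} can fail.

\begin{prop}\label{notNA}
For $N=5$ and $n=3$, there are inclusion probabilities for which Brewer's method gives $Cov(I_1,I_2)>0$.
\end{prop}

The expected product over the sample can nevertheless be bounded directly, and this improves the constant $8$ to $2$.

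\begin{theo}\label{brew}
Under Brewer's method, for all positive $z_1,\dots,z_N$,
\begin{equation}\label{wr}
E\prod_{k\in S}z_k\le\Big(\frac1n\sum_{k\in U}\pi_kz_k\Big)^n .
\end{equation}
Consequently, for every $\epsilon\ge0$,
\[
Pr(\hat t_{y\pi}-t_y\ge N\epsilon)\le\exp\left(-\frac{N^2\epsilon^2}{2n\{\sup|\check y_k|\}^2}\right),
\]
and under $(H_2)$--$(H_3)$ the right-hand side is at most $\exp\{-nc^2\epsilon^2/(2M^2)\}$.
\end{theo}

Inequality \eqref{wr} compares the design with sampling with replacement, as \citet{hoeff} did for equal probabilities. It is the generating-function form of the property that \citet{anari} call entropic independence.

\section{Conclusion}\label{sec:conc}

The inequality of Chauvet and Gerber follows from two facts about a design: its size is fixed, and its joint inclusion probabilities are at most the products of the first-order ones. How the sample is drawn plays no role. The argument does rely on the linearity of the estimator, so it does not replace the martingale method for general Lipschitz statistics. We do not know the best constant in \eqref{bound1} under $(H_1)$.

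\begin{thebibliography}{99}

\bibitem[Adamczak and Polaczyk(2021)]{ap}
Adamczak, R. and Polaczyk, B. (2021). Concentration inequalities for some negatively dependent binary random variables. arXiv:2108.12636.

\bibitem[Anari et~al.(2022)]{anari}
Anari, N., Jain, V., Koehler, F., Pham, H.~T. and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. In \emph{Proceedings of the 54th ACM Symposium on Theory of Computing}.

\bibitem[Borcea et~al.(2009)]{bbl}
Borcea, J., Br\"and\'en, P. and Liggett, T.~M. (2009). Negative dependence and the geometry of polynomials. \emph{J. Amer. Math. Soc.}, 22:521--567.

\bibitem[Br\"and\'en and Jonasson(2012)]{bj}
Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scand. J. Stat.}, 39:830--838.

\bibitem[Brewer(1975)]{brewer}
Brewer, K. (1975). A simple procedure for sampling $\pi$pswor. \emph{Austral. J. Statist.}, 17:166--172.

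\bibitem[Chao(1982)]{chao}
Chao, M. (1982). A general purpose unequal probability sampling plan. \emph{Biometrika}, 69:653--656.

\bibitem[Chauvet and Gerber(2020)]{cg}
Chauvet, G. and Gerber, M. (2020). Exponential inequalities for sampling designs. arXiv:2006.16600.

\bibitem[Choe et~al.(2004)]{cosw}
Choe, Y.-B., Oxley, J.~G., Sokal, A.~D. and Wagner, D.~G. (2004). Homogeneous multivariate polynomials with the half-plane property. \emph{Adv. in Appl. Math.}, 32:88--187.

\bibitem[Cohen et~al.(2009)]{cohen}
Cohen, E., Duffield, N., Kaplan, H., Lund, C. and Thorup, M. (2009). Stream sampling for variance-optimal estimation of subset sums. In \emph{Proceedings of the 20th ACM-SIAM Symposium on Discrete Algorithms}. Full version: arXiv:0803.0473.

\bibitem[Deville and Till\'e(1998)]{dt}
Deville, J.-C. and Till\'e, Y. (1998). Unequal probability sampling without replacement through a splitting method. \emph{Biometrika}, 85:89--101.

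\bibitem[Foster and Hart(2024)]{fh}
Foster, D.~P. and Hart, S. (2024). Large deviations inequalities for unequal probability sampling without replacement. arXiv:2411.03955.

\bibitem[Hermon and Salez(2023)]{hs}
Hermon, J. and Salez, J. (2023). Modified log-Sobolev inequalities for strong-Rayleigh measures. \emph{Ann. Appl. Probab.}, 33(2).

\bibitem[Hoeffding(1963)]{hoeff}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30.

\bibitem[Impagliazzo and Kabanets(2010)]{ik}
Impagliazzo, R. and Kabanets, V. (2010). Constructive proofs of concentration bounds. In \emph{Proceedings of APPROX/RANDOM 2010}.

\bibitem[Panconesi and Srinivasan(1997)]{ps}
Panconesi, A. and Srinivasan, A. (1997). Randomized distributed edge coloring via an extension of the Chernoff-Hoeffding bounds. \emph{SIAM J. Comput.}, 26:350--368.

\bibitem[Pemantle and Peres(2014)]{pp}
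Pemantle, R. and Peres, Y. (2014). Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. \emph{Combin. Probab. Comput.}, 23:140--160.

\bibitem[Till\'e(1996)]{tille}
Till\'e, Y. (1996). An elimination procedure for unequal probability sampling without replacement. \emph{Biometrika}, 83:238--241.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proofs of Lemma \ref{lem} and Theorem \ref{main}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem}]
Let $A=\{k_1,\dots,k_m\}$. We may assume that $Pr(A\subset S)>0$, so that $m\le n$. Dividing the inequality in $(H_1)$ by its last factor shows that dropping one conditioning unit cannot decrease a conditional inclusion probability. Dropping them one at a time gives
\[
Pr(A\subset S)=\prod_{i=1}^m\pi_{k_i|\{k_1,\dots,k_{i-1}\}}\le\prod_{i=1}^m\pi_{k_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
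Put $B=\sup|\check y_k|$, $a_k=\check y_k+B\in[0,2B]$ and $X=\sum_{k\in S}a_k$. Since $|S|=n$, we have $X-EX=\hat t_{y\pi}-t_y$.

For $x\ge0$ we have $e^{x-x^2/2}\le1+x$, as is seen by integrating $1-u\le1/(1+u)$ over $[0,x]$. Let $\lambda\ge0$, and apply this with $x=\lambda a_k$ for each of the $n$ units of $S$. Expanding the product and using \eqref{prod}, we get
\begin{equation}\label{chain}
\begin{split}
E\,e^{\lambda X-2n\lambda^2B^2}
&\le E\prod_{k\in S}(1+\lambda a_k)=\sum_{A\subset U}Pr(A\subset S)\prod_{k\in A}\lambda a_k\\
&\le\prod_{k\in U}(1+\lambda\pi_ka_k)\le e^{\lambda EX}.
\end{split}
\end{equation}
By Markov's inequality, $Pr(X-EX\ge N\epsilon)\le\exp(2n\lambda^2B^2-\lambda N\epsilon)$. The choice $\lambda=N\epsilon/(4nB^2)$ gives \eqref{bound1}. Under $(H_2)$--$(H_3)$ we have $B\le MN/(cn)$, which gives \eqref{bound2}.
\end{proof}

\subsection{Proof of Theorem \ref{elim}}

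\begin{proof}
Let $\mathbb H$ be the open upper half-plane. Call a random set $V\subset U$ of fixed size \emph{stable} if $G(z)=E\prod_{k\in V}z_k$ has no zero in $\mathbb H^N$. Suppose that $V$ is stable. As a function of $z_k$ alone, $G$ is affine with no zero in $\mathbb H$. Hence $\partial_kG/G$ is either $0$ or $1/(z_k-\zeta)$ with $\operatorname{Im}\zeta\le0$, so that
\begin{equation}\label{im}
\operatorname{Im}(\partial_kG/G)\le0\quad\text{on }\mathbb H^N.
\end{equation}
Let $k\ne l$, and consider the point with $z_l=1+i$ and all other coordinates equal to $1$. There $G=1+i\,Pr(l\in V)\neq0$ and $\partial_kG=Pr(k\in V)+i\,Pr(k,l\in V)$. Inequality \eqref{im} extends to this point by continuity, and reads
\[
Pr(k,l\in V)\le Pr(k\in V)\,Pr(l\in V).
\]
Since $V_0=U$ is stable, it remains to show that elimination steps, conditioning and complementation preserve stability.

If all $r_k\ge0$, the holomorphic function $\sum_kr_k\partial_kG/G$ has non-positive imaginary part on $\mathbb H^N$. By the open mapping theorem, it is identically zero or has no zero there. An elimination step replaces $G$ by $\sum_kr_{k,t}\partial_kG$, and conditioning on $j\in V$ replaces it by $z_j\partial_jG/Pr(j\in V)$. Both polynomials equal $1$ at $(1,\dots,1)$, so both operations preserve stability.

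Complementation replaces $G$ by $\pm z_1\cdots z_N\,G(-1/z_1,\dots,-1/z_N)$. It preserves stability because $w\mapsto-1/w$ maps $\mathbb H$ to itself. Finally, conditioning on $j\notin V$ is the same as conditioning the complement to contain $j$.
\end{proof}

\subsection{Proof of Proposition \ref{notNA}}

\begin{proof}
Take $\pi_1=\pi_2=1-\delta$ and $\pi_3=\pi_4=\pi_5=(1+2\delta)/3$, and let $\delta\to0$. At the first draw, units $1$ and $2$ have total weight asymptotic to $4/\delta$, while the total weight of the others tends to $4$. So this draw avoids $\{1,2\}$ with probability asymptotic to $\delta$.

In that case the updated probabilities tend to $(\frac34,\frac34,\frac14,\frac14)$, and the second draw avoids $\{1,2\}$ with probability tending to $7/52$. If it does, the updated probabilities tend to $(\frac37,\frac37,\frac17)$, and the third draw avoids $\{1,2\}$ with probability tending to $1/7$. Hence
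\[
Cov(I_1,I_2)=Pr(I_1=I_2=0)-\delta^2=\frac{\delta}{52}+o(\delta),
\]
which is positive for small $\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{brew}}

\begin{proof}
We prove \eqref{wr} by induction on $n$. For $n=1$ it is an equality. Let $n\ge2$, and assume by homogeneity that $\sum_k\pi_kz_k=n$, so that $z_j\le n/\pi_j$ for all $j$. Conditioning on the first draw and using the induction hypothesis,
\[
E\prod_{k\in S}z_k\le\sum_{j\in U}\alpha_jf_j(z_j),\qquad f_j(x)=x\Big(\frac{n-\pi_jx}{n-\pi_j}\Big)^{n-1}.
\]
The derivative
\[
f_j'(x)=\frac{n(1-\pi_jx)(n-\pi_jx)^{n-2}}{(n-\pi_j)^{n-1}}
\]
is non-negative and non-increasing on $[0,1/\pi_j]$, an interval containing $1$, and it is non-positive on $[1/\pi_j,n/\pi_j]$. Therefore $f_j(x)\le1+f_j'(1)(x-1)$ on $[0,n/\pi_j]$. As $f_j'(1)=n(1-\pi_j)/(n-\pi_j)$, we have $\alpha_jf_j'(1)=C\pi_j$ with $C$ independent of $j$. Thus
\[
\sum_{j\in U}\alpha_jf_j(z_j)\le1+C\sum_{j\in U}\pi_j(z_j-1)=1,
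\]
which proves \eqref{wr}.

Now let $Y=\check y_K$, where $Pr(K=k)=\pi_k/n$. Then $EY=t_y/n$ and $|Y|\le B=\sup|\check y_k|$. Hoeffding's lemma \citep{hoeff} states that $Ee^{\lambda(Y-EY)}\le e^{\lambda^2B^2/2}$ for any random variable with $|Y|\le B$. Taking $z_k=e^{\lambda\check y_k}$ in \eqref{wr} therefore gives
\[
E\,e^{\lambda(\hat t_{y\pi}-t_y)}\le\big(E\,e^{\lambda(Y-EY)}\big)^n\le e^{n\lambda^2B^2/2}.
\]
Markov's inequality with $\lambda=N\epsilon/(nB^2)$ gives the tail bound, and the last assertion follows from $B\le MN/(cn)$.
\end{proof}

\end{document}
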